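# On the Complexity of Finding a Local Minimum in Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for non-negative matrix factorization (NMF) establish stationarity, as a necessary condition for the intended target, a local minimum. We show that this target is intractable. For inner dimension two, under either the Euclidean distance or the Kullback-Leibler divergence, it is strongly NP-hard to approximate the product $WH$ of any local minimizer to inverse-polynomial relative accuracy. Under randomized reductions, the problem stays hard even if all local minimizers are promised to have the same product, so that all of them are global. For the Euclidean distance, the result without the promise extends to every fixed inner dimension $r\ge2$.

## 1 Introduction

NMF approximates a non-negative $n\times m$ matrix $V$ by a product of non-negative matrices $W\in R^{n\times r}$ and $H\in R^{r\times m}$. The factors are obtained from

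$$\min_{W\ge0,\,H\ge0}\quad f(WH)\equiv\sum_{i,j}d\big(V_{ij},(WH)_{ij}\big).\tag{1}$$

The two standard losses (Lee and Seung, 2001) are the Euclidean distance and the Kullback-Leibler (KL) divergence:

$$d(v,x)=\tfrac12(v-x)^2\qquad\text{and}\qquad d(v,x)=v\log\frac vx-v+x.$$

In the second case $d(0,x)=x$. A *local minimizer* is a feasible pair of finite value that no feasible pair in some neighborhood improves. Strictness is not required. One always exists, because (1) attains its minimum.

Global minimization is NP-hard when $r$ is part of the input (Vavasis, 2009). Vandaele (2026) recently proved strong NP-hardness for the Euclidean distance with $r=2$. The customary response to such results is to settle for a local minimum. Lin (2007) modified the multiplicative updates so that their limit points are stationary, and motivated this property as a necessary condition for local optimality. Hardness of the global problem does not say whether a local minimum can be found, since an algorithm may return whichever one is easiest.

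This paper answers that question. We measure accuracy on $WH$, as the factors can be rescaled. The matrix $V$ is integral and given in unary, and each entry of the answer may have an error of $(nm)^c$, for any fixed $c$. On our instances this is an inverse-polynomial fraction of the largest entry of $V$. We prove the following.

1. Unless P = NP, no polynomial-time algorithm approximates a local minimizer, or even lists candidates that include such an approximation. This holds for both losses with $r=2$, and for the Euclidean distance with every fixed $r\ge2$.
2. For both losses with $r=2$, unless NP = RP, this remains impossible on matrices whose local minimizers all have the same product.
3. For both losses with $r=2$, it is coNP-hard to decide whether a given stationary point is a local minimizer.

The closest earlier result is by Ahmadi and Zhang (2022), who proved that approximating a local minimizer of a quadratic function over a polytope is NP-hard. We borrow their idea, which builds on Motzkin and Straus (1965) and Murty and Kabadi (1987), of placing a graph's quadratic form at a degenerate vertex. They can choose the objective and the constraints freely, whereas we can choose only $V$. The second result also uses the isolation theorem of Valiant and Vazirani (1986).

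Section 2 gives general properties of local minimizers and discusses the difficulties of a reduction. Section 3 constructs the data matrix, and Section 4 analyzes all its local minimizers. Section 5 treats larger $r$. Section 6 contains the discussion and conclusions.

## 2 Local Minima at Rank Two and Difficulties of a Reduction

We write $\mathbf e$ for a vector of ones, $\mathbf e_i$ for a unit vector, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Let $X=WH$ and $G=\nabla f(X)$. A local minimizer is stationary:

$$GH^T\ge0,\quad W^TG\ge0,\quad W_{il}(GH^T)_{il}=0,\quad H_{lj}(W^TG)_{lj}=0.\tag{2}$$

Summing over $l$ gives the *balance equations*

$$\sum_jG_{ij}X_{ij}=0\ \ \forall i,\qquad\sum_iG_{ij}X_{ij}=0\ \ \forall j.\tag{3}$$

We often use the fact that a feasible point sufficiently near a local minimizer, and with the same value, is also a local minimizer.

**Theorem 1** *Assume $V\ge0$ has a positive row, a positive column, and rank at least two. Let $(W,H)$ be a local minimizer for $r=2$ under either loss, and let $X=WH$. Then*

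1. *$f(X)\le f(X')$ for every non-negative $X'$ of rank one.*
2. *$X$ has rank two and locally minimizes $f$ over the non-negative matrices of rank at most two.*

**Proof.** Let $w_l$ be the columns of $W$ and $h_l^T$ the rows of $H$. We first prove part 1 and show that $X$ has no zero row or column.

Consider the Euclidean distance. If $X=0$, then $w_1=0$ or $h_1=0$, say the former. A small change makes $h_1$ positive and keeps $X=0$, but then $Gh_1=-Vh_1$ violates (2). So $X\ne0$. Take non-negative unit vectors with $Xq=\sigma p$ and $X^Tp=\sigma q$, where $\sigma=\sigma_1(X)$. By (2), $GX^T\ge0$ and $X^TG\ge0$, so

$$\sigma p\ge Vq,\qquad\sigma q\ge V^Tp.\tag{4}$$

The positive row and column of $V$ force $p,q>0$. Hence $X$ has no zero row or column, and $V^TVq\le\sigma^2q$ gives $\sigma\ge\sigma_1(V)$. By (3),

$$2f(X)=\|V\|^2-\|X\|^2\le\|V\|^2-\sigma_1(V)^2,$$

which proves part 1.

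For the divergence, $X$ is positive wherever $V$ is. By (3), $V\mathbf e=W(H\mathbf e)$. The best rank-one approximation $V\mathbf e\mathbf e^TV/\mathbf e^TV\mathbf e$ therefore equals $WH'$ for some $H'\ge0$. Part 1 follows because (1) is convex in $H$.

Now suppose $X$ has rank one, so $X>0$. One factor has rank one, say $H=sh^T$ with $h>0$ and $Ws>0$. We can make both factors positive by a small change that preserves $X$:

- If $s>0$, replace each $w_l$ by $(1-\epsilon)w_l+\epsilon Ws/(s_1+s_2)$.
- If, say, $s_2=0$, make $w_2$ positive, set $s_2=\epsilon$, and subtract $\epsilon w_2/s_1$ from $w_1$.

For every small vector $p$, the matrix $W+p\,(s_2,-s_1)$ gives the same product. As $H>0$, (2) yields $p^TG=0$. Thus $G=0$ and $V=X$, a contradiction.

The last step is a local version of the planar argument of Cohen and Rothblum (1993). Let $X'\to X$ be non-negative of rank at most two. Then $X'=W'H'$ with real factors

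$$W'=X'H^T(HH^T)^{-1}\to W,\qquad H'=(W'^TW')^{-1}W'^TX'\to H.$$

The polar angles $\theta_i$ of the rows of $W'$ and $\omega_j$ of the columns of $H'$ lie in $[-o(1),\pi/2+o(1)]$. Since $X'\ge0$, we have $|\theta_i-\omega_j|\le\pi/2$. So we can choose

$$\alpha\in[\max\omega_j-\tfrac\pi2,\ \min\theta_i],\qquad\beta\in[\max\theta_i,\ \min\omega_j+\tfrac\pi2]$$

with $\alpha\to0$ and $\beta\to\pi/2$. The matrix $D$ with rows $(\cos\alpha,\sin\alpha)$ and $(\cos\beta,\sin\beta)$ tends to $I$, and both $W'D^{-1}$ and $DH'$ are non-negative. Hence eventually $f(X')\ge f(X)$. □

A reduction for local minimizers faces two difficulties that a reduction for global ones does not.

1. Every local minimizer must reveal the answer. A large penalty does not suffice, because a point that pays it may still be locally optimal.
2. The embedding must be exact at the degenerate vertex. An arbitrarily small error in the gradient can turn that vertex into a local minimizer that carries no information.

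We handle the first by one special column of $V$, which drives every local minimizer to a single face of the feasible set. For the second, we choose the vertex and its gradient first and then solve for $V$. All errors are then proportional to the distance from the vertex.

## 3 A Data Matrix Built from a Graph

Take a graph on $\{1,\dots,N\}$ with adjacency matrix $A$, and an integer $2\le k\le N$. Deciding whether it has a stable set of size $k$ is NP-complete. Define

$$Q\equiv I+4NA-\frac{\mathbf e\mathbf e^T}{k-1/2}.$$

We use the index set $J=\{+,-,0,1,\dots,N\}$ and an integer $L\ge N$. Let

$$\mathcal U\equiv\{u\in R^J\mid u_++Lu_-=0,\ \ u_0+u_1+\dots+u_N=0\}.$$

Let $\Pi$ be the orthogonal projector onto $\mathcal U$, and write $u^\perp=u-\Pi u$. Define

$$z\equiv(L,-1,N,-1,\dots,-1)^T,\qquad\zeta\equiv\|z\|^2,\qquad Px\equiv(0,0,-\mathbf e^Tx,x_1,\dots,x_N)^T.$$

Both $z$ and $Px$ lie in $\mathcal U$. Put $(Tu)_j=(\Pi u)_j-(\Pi u)_-$ for $1\le j\le N$, and $B=T^TQT$. Then $B=\Pi B\Pi$, $Bz=0$, and $P^TBP=Q$. The function that we embed is

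$$q(x)\equiv\frac{\zeta\,x^TQx}{\|z+Px\|^2}.$$

The difference $q(x)-x^TQx$ is a polynomial independent of $L$, divided by $L^2$ plus a positive polynomial independent of $L$. We can therefore take $L$ to be a fixed power of $N$ such that

$$\left|\frac{\partial^2}{\partial x_i\partial x_j}\big(q(x)-x^TQx\big)\right|\le\frac1{4N^2}\quad\text{whenever }x\ge0,\ \mathbf e^Tx\le N+2.\tag{5}$$

From now on, $O(\epsilon)$ denotes a quantity of norm at most $N^{c}\epsilon$ for an absolute constant $c$. We set

$$t=N^{-c_1},\qquad K=t^{-8},\qquad\xi=t^{10},$$

where $c_1$ is a large absolute integer. The exponents in our finitely many estimates do not depend on $c_1$. Thus an $O(t)$ term is smaller than any required fixed power of $1/N$.

**Weights.** The rows of $V$ are indexed by $\{*\}\cup J$ and the columns by $\{*,a\}\cup J$. We work with

$$F(X)\equiv\sum_{i,j}\rho_i\kappa_j\,d(V_{ij},X_{ij}),\tag{6}$$

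where $\rho_*=\kappa_*=t^{-50}$, $\kappa_a=t^2$, and $\rho_i=1$, $\kappa_i=K/\xi^2=t^{-28}$ for $i\in J$.

The weights can be removed by multiplying entry $(i,j)$ of $V$ and $X$ by $\sqrt{\rho_i\kappa_j}$ for the Euclidean distance, or by $\rho_i\kappa_j$ for the divergence. This only rescales the rows of $W$ and the columns of $H$. Hence (3) and Theorem 1 apply to (6), with $G=\nabla F$.

**The column $a$.** Put $V_{Ja}=\mathbf e+t^{-2}\mathbf e_+$ for the Euclidean distance and $V_{Ja}=t^{-2}\mathbf e_+$ for the divergence. Up to a constant, $y=X_{Ja}$ contributes

$$\ell(y)=\tfrac{t^2}2\|y-\mathbf e\|^2-y_+\qquad\text{or}\qquad\ell(y)=t^2\mathbf e^Ty-\log y_+,$$

respectively. Write $g=\nabla\ell$. If $y=O(1)$, then

$$g(y)=-\gamma\mathbf e_++O(t^2),\qquad\text{where }\gamma=1\text{ or }1/y_+.\tag{7}$$

Define

$$g^0\equiv g(\mathbf e+z),\qquad\mu\equiv-z^Tg^0,\qquad p\equiv g^0-\mu\mathbf e_-,\qquad M\equiv\Pi+\frac{pz^T-tB}K.$$

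By (7), $\mu=\gamma L+O(t^2)>0$ and $p=-\gamma(\mathbf e_++L\mathbf e_-)+O(t^2)$. Consequently,

$$z^Tp=0,\quad\Pi p=O(t^2),\quad P^Tp=P^Tg^0=O(t^2),\quad M^Tz=z,\quad Mz=z+\zeta p/K.\tag{8}$$

**The reference point.** Let $Z^0=zz^T/\zeta$. Define $X^0$ to have ones in row $*$ and column $*$, and

$$X^0_{Ja}=\mathbf e+z,\qquad X^0_{JJ}=\mathbf e\mathbf e^T+\xi Z^0.$$

This matrix is non-negative and has rank two.

**The remaining entries.** Let $d'$ and $d''$ be derivatives in the second argument. For $i,j\in J$, define $V_{ij}$ by the linear equation

$$d'(V_{ij},X^0_{ij})=\xi(Z^0-M)_{ij}.\tag{9}$$

Then $V_{ij}=1+O(\xi)$. Finally, choose row and column $*$ of $V$ so that $X^0$ and $G^0=\nabla F(X^0)$ satisfy (3). These equations determine the entries $G^0_{ij}=O(t^{-18})$ in that row and column. Under either loss they give

$$V_{ij}=1-G^0_{ij}/(\rho_i\kappa_j)=1+O(t^{32}).$$

So $V$ is non-negative, with positive row and column $*$. Its rank is at least two because $V_{+a}$ is large. Adding the contributions of all entries gives

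$$F(\mathbf e\mathbf e^T)=O(K).\tag{10}$$

## 4 Local Minima of the Constructed Problem

Throughout this section $r=2$, and the proofs cover both losses. We first locate all local minimizers roughly.

**Theorem 2** *Let $X$ be the product of a local minimizer of (6). Put $C=X_{:,*}X_{*,:}/X_{**}$, $b=C_{Ja}$, and $y=X_{Ja}$. There are $u,v,\lambda\in R^J$ and a matrix $E$ such that*

$$y=b+u,\qquad X_{JJ}=C_{JJ}+\xi uv^T,\qquad d'(V_{ij},X_{ij})=\xi(uv^T-M+E)_{ij}\ \ \forall i,j\in J,\tag{11}$$

$$v=\frac{(M-E)^Tu}{\|u\|^2},\qquad\lambda=g(y)+K(uv^T-M+E)v,\qquad\lambda\ge0,\quad\lambda_iy_i=0\ \ \forall i.\tag{12}$$

*Moreover,*

$$C=\mathbf e\mathbf e^T+O(t^{20}),\quad E=O(\xi),\quad u,v,\lambda=O(1),\quad u^\perp=O(t^4),\quad\|u\|\ge\tfrac12,\quad y_+\ge\tfrac12.\tag{13}$$

**Proof.** By Theorem 1 and (10), every term of (6) is $O(K)$. For $v\in[1/2,2]$, the loss $d(v,x)$ is at least a constant times $\min(1,(v-x)^2)$. Hence row and column $*$ of $X$ have entries $1+O(t^{20})$, and $X_{JJ}=\mathbf e\mathbf e^T+O(\xi)$. This proves the estimate on $C$. It also shows that $d''=1+O(\xi)$ on the range of values taken in the block $J\times J$.

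The matrix $X-C$ has rank one and vanishes in row and column $*$. For now we normalize it by writing

$$y=b+\tau u,\qquad X_{JJ}=C_{JJ}+\xi uv^T,\qquad\|u\|=1.$$

Then $v=O(1)$. Define $E$ by the last equation in (11). By (9) and the mean value theorem, $E=O(\xi)$.

Keep $C$ fixed. By Theorem 1, $(u,\tau,v)$ locally minimizes

$$\Psi\equiv\ell(b+\tau u)+\frac K{\xi^2}\sum_{i,j\in J}d(V_{ij},C_{ij}+\xi u_iv_j)\quad\text{subject to }b+\tau u\ge0.$$

Thus there is $\lambda\ge0$ with $\lambda_iy_i=0$ and

$$v=(M-E)^Tu,\qquad\tau g+K(uv^T-M+E)v=\tau\lambda,\qquad u^Tg=u^T\lambda.\tag{14}$$

Indeed, if $y>0$, these are the unconstrained conditions, with $\lambda=0$. Otherwise $\tau\ne0$. The first two are then the conditions for $v$ and $u$, and they imply the third.

The second derivative of $\Psi$ in a direction $(\dot u,\dot\tau,\dot v)$ is

$$\dot y^T\nabla^2\ell(y)\dot y+2\dot\tau g^T\dot u+K(1+O(\xi))\|\dot uv^T+u\dot v^T\|^2+2K\dot u^T(uv^T-M+E)\dot v,\tag{15}$$

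where $\dot y=\tau\dot u+\dot\tau u$. It is non-negative whenever small steps of both signs are feasible.

*Step 1: preliminary bounds.* The last equation of (14) gives

$$(b-y)^Tg(y)=b^T\lambda\ge0.\tag{16}$$

For the two losses this reads

$$t^2(y-b)^T(y-\mathbf e)\le y_+-b_+\qquad\text{and}\qquad t^2\mathbf e^T(y-b)+b_+/y_+\le1.$$

Either inequality implies $y_+\ge1/2$ and $y=O(t^{-2})$. Hence $g=O(1)$ and $\tau,\lambda=O(t^{-2})$.

*Step 2: $u$ is near $\mathcal U$.* Since $y_+>0$, the direction $(\mathbf e_+,0,\mathbf e_+/2)$ is feasible with both signs. If $\|v\|\le0.1$, then (15) divided by $K$ is at most

$$0.6^2+0.1-\Pi_{++}+O(t^4).$$

This is negative, as $\Pi_{++}=L^2/(L^2+1)\ge0.8$. So $\|v\|>0.1$.

Applying $I-\Pi$ to the middle equation of (14) gives $K\|v\|^2u^\perp=O(t^{-4})$, so $u^\perp=O(t^4)$. The positive vector $(1,L,1,\dots,1)$ is orthogonal to $\mathcal U$. Its inner product with $y=b+\tau u\ge0$ is therefore $O(1)$. Hence $y,\tau=O(1)$, and $\lambda=O(1)$ by (16).

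*Step 3: $y$ has a zero entry.* Suppose $y>0$. Then $u^Tg=0$, so $u_+=O(t^2)$ by (7), and $u_-=O(t^2)$ by Step 2. Subtract from $L\mathbf e_+-\mathbf e_-\in\mathcal U$ its component along $\Pi u$. The resulting vector satisfies

$$w\in\mathcal U,\qquad w^Tu=0,\qquad w=L\mathbf e_+-\mathbf e_-+O(t^2).$$

Use the direction $(w,1/t,w)$ in (15). The first term equals $t^2\|\dot y\|^2$ or $\dot y_+^2/y_+^2$, and both are $O(1)$. The last two terms sum to $K\|w\|^2(\|v\|^2-1)+O(1)$. This is at most $O(1)$, because $v=\Pi u+O(1/K)$. The second term is $-2\gamma L/t+O(t)$, where $1/\gamma=O(1)$. So (15) is negative, a contradiction.

It follows that $|\tau|\ge\min_ib_i\ge1/2$. Replacing $(u,v)$ by $(\tau u,v/\tau)$ completes the proof. □

Let $\mathcal R$ consist of $X^0$ and the products of all local minimizers. Every member satisfies (3) and (11)–(13). For $X^0$ this follows from (8), with $u=z$, $v=z/\zeta$, $E=0$, and $\lambda=\mu\mathbf e_-$.

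A quantity defined on $\mathcal R$ is written $\mathcal L(\epsilon)$ if it vanishes at $X^0$ and its values at any $X,X'\in\mathcal R$ differ by $O(\epsilon)\|u-u'\|$. Such a quantity is $O(\epsilon)$. It remains $\mathcal L(\epsilon)$ after multiplication by anything whose size and Lipschitz constant in $u$ are $O(1)$.

The next theorem shows that the members of $\mathcal R$ satisfy the optimality conditions of a quadratic program, up to an error with a small Lipschitz constant.

**Theorem 3** *For $X\in\mathcal R$, put $x=(y_1,\dots,y_N)^T$. Then*

$$X-X^0=\mathcal L(1),\qquad u=z+Px+\mathcal L(t^8),\qquad y_0=N+1-\mathbf e^Tx+\mathcal L(t^8).\tag{17}$$

*In particular, $x$ determines $X$, and $x=0$ only for $X^0$. Moreover,*

$$\frac\zeta{2t}(\lambda_j-\lambda_0)=(Qx)_j+\varepsilon_j,\qquad1\le j\le N,\tag{18}$$

*where $\varepsilon=0$ at $X^0$, and any two members of $\mathcal R$ satisfy*

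$$\|\varepsilon-\varepsilon'\|_\infty\le\frac{\|x-x'\|_1}{4N^2}.\tag{19}$$

**Proof.** Take $X,X'\in\mathcal R$. Write $\Delta=\|u-u'\|$ and $Z=uv^T$.

*Step 1: the errors $C-\mathbf e\mathbf e^T$ and $E$.* We have

$$G_{ij}X_{ij}-G'_{ij}X'_{ij}=\rho_i\kappa_j\,\chi_{ij}(X_{ij}-X'_{ij}),$$

where $\chi_{ij}=X_{ij}+X'_{ij}-V_{ij}$ for the Euclidean distance and $\chi_{ij}=1$ for the divergence. On $J\times\{a\}$ the coefficient $\rho_i\kappa_j\chi_{ij}$ is $O(1)$. Elsewhere $\chi_{ij}\in[1/2,2]$.

Let $D$ be the largest $|X_{ij}-X'_{ij}|$ with $i,j\ne*$. Subtract the balance equations of $X$ and $X'$, first for the rows and columns other than $*$, and then for row $*$. This shows that $X-X'$ is $O(t^{22}D)$ in row and column $*$. Hence $C-C'=O(t^{22}D)$, and (11) gives $D=O(\Delta+\|Z-Z'\|)$.

Since $d''=1+O(\xi)$,

$$E-E'=O(\xi)\|Z-Z'\|+O(1/\xi)\|C-C'\|=O(\xi)\big(\Delta+\|Z-Z'\|\big).$$

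On the other hand, $Z=uu^T(M-E)/\|u\|^2$ gives $Z-Z'=O(\Delta+\|E-E'\|)$. Together these imply $Z-Z'=O(\Delta)$. Therefore

$$C-\mathbf e\mathbf e^T=\mathcal L(t^{22}),\qquad E=\mathcal L(\xi),\qquad X-X^0=\mathcal L(1).\tag{20}$$

*Step 2: the component $u^\perp$.* Expanding $M$ gives

$$-\frac K2\frac{\|M^Tu\|^2}{\|u\|^2}=-\frac K2+\frac{K\|u^\perp\|^2}{2\|u\|^2}+\psi(u),\tag{21}$$

where

$$\psi(u)\equiv\frac{t\,u^TBu-(z^Tu)(p^Tu)-\|(zp^T-tB)u\|^2/(2K)}{\|u\|^2}.$$

If $E$ were zero, the term $K(uv^T-M+E)v$ in (12) would be the gradient of (21). By (20), $E$ changes it by $\mathcal L(K\xi)=\mathcal L(t^2)$. With $\nu\equiv Ku^\perp/\|u\|^2$, we obtain

$$\lambda=g(y)+\nu-\frac{\|\nu\|^2}Ku+\nabla\psi(u)+\mathcal L(t^2).\tag{22}$$

Applying $I-\Pi$ shows that $(1-\|u^\perp\|^2/\|u\|^2)\nu=O(1)$. So $\nu=O(1)$.

We claim $\nu-\nu'=O(\Delta)$. This is clear if $\Delta\ge1/4$, so assume $\Delta<1/4$. As $y_0+\dots+y_N=N+1+O(t^4)$, some $j\in\{0,\dots,N\}$ has $y_j\ge1/2$, and then $y'_j>0$. Both $\lambda$ and $\lambda'$ thus vanish in coordinates $+$ and $j$. These two coordinates determine a vector of $\mathcal U^\perp$ and bound its norm up to a factor $O(1)$. Subtracting (22) in these coordinates gives

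$$\nu-\nu'=O(\Delta)+O(1/K)\|\nu-\nu'\|,$$

which proves the claim. Hence $\nu=\mathcal L(1)$ and $u^\perp=\mathcal L(t^8)$. By (8),

$$p^Tu=(\Pi p)^T(u-z)+p^Tu^\perp=\mathcal L(t^2).\tag{23}$$

*Step 3: the active face.* By (8) and (23), $\Pi\nabla\psi(u)=O(t)$. The inner product of (22) with $L\mathbf e_+-\mathbf e_-\in\mathcal U$ therefore gives

$$\lambda_-=\gamma L+O(t)>0.$$

So $y_-=0$. By (20), $u-z-Px$ is $\mathcal L(t^{22})$ in coordinates $-,1,\dots,N$. Its other two coordinates are $\mathcal L(t^8)$, because $u^\perp$ is. This proves (17). It also gives $\Delta=O(\|x-x'\|_1)$ and $\mathbf e^Tx\le N+2$.

*Step 4: the equation on this face.* Apply $P^T$ to (22). We have

$$P^T\nu=0,\qquad\|\nu\|^2u/K=\mathcal L(t^8),\qquad P^Tg(y)=P^Tg^0+\mathcal L(t^2).$$

By (8), (17), and (23), the three terms of $\psi$ contribute, in order,

$$\frac t\zeta\nabla q(x)+\mathcal L(t^8),\qquad-P^Tp+\mathcal L(t^2),\qquad\mathcal L(t^8).$$

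For the third we used $(zp^T-tB)z=0$. The constants $P^Tg^0$ and $P^Tp$ cancel, leaving

$$\frac\zeta{2t}P^T\lambda=\frac12\nabla q(x)+\mathcal L(t).$$

This is (18), with $\varepsilon=\frac12\nabla q(x)-Qx+\mathcal L(t)$. By (5), the part $\frac12\nabla q(x)-Qx$ uses at most half of the bound (19). For small $t$, so does the $\mathcal L(t)$ part. □

It remains to examine $X^0$ itself.

**Theorem 4** *If the graph has a stable set of size $k$, then $X^0$ is not the product of a local minimizer.*

**Proof.** The indicator vector $x$ of this set has $x^TQx=-k/(2k-1)<-1/2$. For small $s>0$, put $u=z+sPx\in\mathcal U$ and $Z=uu^TM/\|u\|^2$. Let $X(s)$ have ones in row and column $*$, and

$$X(s)_{Ja}=\mathbf e+u,\qquad X(s)_{JJ}=\mathbf e\mathbf e^T+\xi Z.$$

This matrix is non-negative, has rank at most two, and tends to $X^0$ as $s\to0$. By (9) and Taylor's theorem,

$$F(X(s))-F(X^0)=\ell(\mathbf e+u)-\ell(\mathbf e+z)+\frac K2\big(\|Z-M\|^2-\|Z^0-M\|^2\big)+O(K\xi s^2).$$

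Since $(Px)_+=0$, the change in $\ell$ is $s\,p^TPx+O(t^2s^2)$. By (21), the term with the factor $K/2$ equals

$$\psi(u)=\frac{ts^2x^TQx}{\|u\|^2}-s\,p^TPx+O(t^2s^2).$$

The total is $s^2\big(t\,x^TQx/\|u\|^2+O(t^2)\big)<0$. Theorem 1 completes the proof. □

We can now describe all local minimizers of the unweighted problem.

**Theorem 5** *Let $r=2$ and take either loss. From the graph and $k$, one can compute in polynomial time a non-negative integer matrix $\hat V$ of size $(N+4)\times(N+5)$, with entries polynomially bounded in $N$, and a rational stationary point $(W^0,H^0)$ of (1) for $\hat V$, such that:*

1. *If there is no stable set of size $k$, every local minimizer has $WH=W^0H^0$.*
2. *If there is one, $(W^0,H^0)$ is not a local minimizer. For every local minimizer there is a stable set $S$ with $|S|\ge k$ and*
$$(WH)_{ja}\ge(WH)_{ia}+1\quad\text{for all vertices }j\in S,\ i\notin S.$$
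3. *If there is at most one stable set of size $k$, all local minimizers have the same product.*

**Proof.** We first argue for (6). Let $X\ne X^0$ be the product of a local minimizer, so $x\ne0$. Put $\theta=\zeta\lambda_0/(2t)\ge0$. By (18) and (19) with $X'=X^0$,

$$|(Qx)_j+\theta|\le\frac{\mathbf e^Tx}{4N^2}\quad\text{whenever }x_j>0.$$

Lemma 1 in Appendix A gives a stable set $S$ with $|S|\ge k$. This proves part 1. The lemma also gives $\theta>0$, so $y_0=0$ and $\mathbf e^Tx\ge N$ by (17). The entries of $x$ on $S$ therefore exceed the others by at least $1/2$. With Theorem 4, this proves part 2 up to scaling.

For part 3, suppose there is exactly one stable set of size $k$. It must equal $S$, and every other vertex has a neighbor in it. By the definition of $S$ in Lemma 1, the support of $x$ is exactly $S$, for every local minimizer. Take two of them. By (18), the number $x_j-x'_j+\varepsilon_j-\varepsilon'_j$ is the same for all $j\in S$. Averaging over $S$ gives

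$$|x_j-x'_j|\le|\mathbf e^T(x-x')|+2\|\varepsilon-\varepsilon'\|_\infty.$$

As $y_0=y'_0=0$, (17) and (19) imply

$$\|x-x'\|_1\le\Big(O(t^8)+\frac1{2N}\Big)\|x-x'\|_1.$$

Hence $x=x'$ and $X=X'$.

Next we factor $X^0$. Extend $z$ to $\bar z$ by $\bar z_*=0$. Each column of $X^0$ is a convex combination of the non-negative vectors $\mathbf e+\bar z$ and $\mathbf e-\bar z/L$. These vectors form $W^0$, and the coefficients form $H^0$.

To check stationarity, let $\tilde G=G^0-\mu\mathbf e_-\mathbf e_a^T$. Outside row and column $*$, it equals $[\,p,\ (K/\xi)(Z^0-M)\,]$. By (8), this block is annihilated by $z^T$ on the left and by $(1,\xi z^T/\zeta)^T$ on the right. Since $X^0_{-,a}=0$, the balance equations also hold for $\tilde G$, and they now say that all its row and column sums vanish. Hence $\tilde G(H^0)^T=0$ and $(W^0)^T\tilde G=0$. Then (2) follows from $\mu>0$ and $X^0_{-,a}=0$.

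Finally, remove the weights as described after (6). All entries are polynomially bounded rationals. A fixed power of $N(N+1)(2k-1)(L+1)(L^2+1)\zeta$ is a common denominator. Multiplying by it and by $2t^{-2}$ gives an integer matrix $\hat V$ and a gap of at least one. We rescale $(W^0,H^0)$ accordingly. □

The main complexity statement follows. Fix an integer $c\ge0$. We say that an algorithm *locates a local minimizer* if it reads an integer matrix $V\ge0$ in unary and outputs a list of matrices, one of which is entrywise within $(nm)^c$ of $WH$ for some local minimizer $(W,H)$.

**Theorem 6** *Let $r=2$ and take either loss.*

1. *If a polynomial-time algorithm locates a local minimizer for every $V$, then P = NP.*
2. *Suppose a randomized polynomial-time algorithm locates one with probability at least $1/2$ for every $V$ whose local minimizers all have the same product. Then NP = RP.*
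3. *Deciding whether a given rational stationary point is a local minimizer is coNP-hard.*

**Proof.** Run the algorithm on $3(nm)^c\hat V$. For each listed matrix, select the $k$ vertices with the largest entries in column $a$, and test whether they form a stable set. By Theorem 5, some test succeeds exactly when a stable set of size $k$ exists. This proves part 1.

Valiant and Vazirani (1986) showed that NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula. Gate variables convert a formula to clauses of at most three literals without changing the number of solutions. Create a vertex for each clause and each assignment to its variables that satisfies it, and join inconsistent vertices. With $k$ the number of clauses, solutions correspond bijectively to stable sets of size $k$. For a uniquely satisfiable formula, part 3 of Theorem 5 supplies the promise, and the test above finds the solution. This proves part 2.

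A global minimizer exists. So by Theorem 5, $(W^0,H^0)$ is a local minimizer exactly when there is no stable set of size $k$. This proves part 3. □

## 5 Minimizing the Euclidean Distance: Larger Inner Dimensions

To increase $r$, one might append large diagonal entries to $V$. This fails for local minimizers, because several components can settle on one appended entry. We instead use $r-1$ copies of $V$ with nearly equal multipliers. An arithmetic argument prevents a component from meeting two copies, and then exactly one copy receives two components.

**Theorem 7** *Take the Euclidean distance and $r\ge3$. Let $V$ be an integer matrix that satisfies the assumptions of Theorem 1 and has $\sigma_1(V)^2\ge\frac34\|V\|^2$. Choose an integer $\Lambda\ge r\max(5,\|V\|)$ and put*

$$V'=\operatorname{diag}(V_1,\dots,V_{r-1}),\qquad V_b=(\Lambda+b)V.$$

*At every local minimizer for $V'$ with inner dimension $r$, some diagonal block $X_b$ of $X=WH$ is the product of a local minimizer for $V_b$ with inner dimension two.*

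**Proof.** Call a component $w_lh_l^T$ *live* if it is nonzero. Write $w_l^b$ and $h_l^b$ for the parts in block $b$.

*Step 1: each live component lies in one diagonal block.* By (2),

$$(w_l^b)^TV_bh_l^b\ge\|w_l^b\|^2\|h_l\|^2,$$

and symmetrically. So $w_l$ and $h_l$ meet the same blocks. Suppose they meet at least two.

For these blocks choose distinct nonzero numbers $\delta_b$ with $\sum_b\delta_b\|w_l^b\|^2=0$. Multiply $w_l^b$ and $h_l^b$ by $\sqrt{1+s\delta_b}$. The norm of $w_l$ is unchanged, so the objective is an affine function of $s$ plus

$$\sum_{l'\ne l}\sum_{b,c}\gamma^{l'}_{bc}\sqrt{(1+s\delta_b)(1+s\delta_c)},\qquad\gamma^{l'}_{bc}\equiv\langle w_l^b,w_{l'}^b\rangle\langle h_l^c,h_{l'}^c\rangle\ge0.$$

The square roots with $b\ne c$ are strictly concave. Local minimality forces their coefficients to vanish and the objective to be constant in $s$. The points with small $|s|$ are therefore local minimizers.

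At these points (2) gives $\langle X-V',w_{l'}h_{l'}^T\rangle=0$. Differentiating in $s$ yields $\sum_b\gamma^{l'}_{bb}\delta_b=0$. At most one term is nonzero, because $\gamma^{l'}_{bb}\gamma^{l'}_{cc}=\gamma^{l'}_{bc}\gamma^{l'}_{cb}=0$ for $b\ne c$. So all terms vanish, and the support of $w_lh_l^T$ is disjoint from those of the other components.

By (2) on this support, $\|w_l\|\|h_l\|$ is a singular value of a submatrix of $V_b$, for each block $b$ that the component meets. For two such blocks we get

$$(\Lambda+b)^2\theta_b=(\Lambda+c)^2\theta_c,$$

where each $\theta$ is a positive eigenvalue of $U^TU$ for some submatrix $U$ of $V$. These are algebraic integers, and all their conjugates lie in $(0,\|V\|^2]$.

Write $(\Lambda+b)/(\Lambda+c)=i/j$ in lowest terms. The cancelled factor divides $b-c$, so $i>\Lambda/r\ge\|V\|$. Take integers with $\alpha i^2+\beta j^2=1$. Then $\theta_c/i^2=\alpha\theta_c+\beta\theta_b$ is an algebraic integer whose conjugates all lie in $(0,1)$. Their product cannot be an integer, a contradiction. Thus $X$ is block diagonal.

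*Step 2: all components are live.* Suppose, say, $w_l=0$. Some block $b$ then contains at most one live component. We can vary $h_l$ without changing $X$, so (2) gives

$$(X_b-V_b)h\ge0\tag{24}$$

for an open set of positive vectors $h$. This is impossible if $X_b=0$. Otherwise $X_b=\bar w\bar h^T$, and the argument for (4) shows that $\bar w,\bar h>0$. Then $\bar w^T(X_b-V_b)=0$ by (2), so equality holds in (24). Hence $X_b=V_b$, contradicting $\operatorname{rank}V\ge2$.

*Step 3: no block is empty.* Some block $c$ contains at least two components. By (3), $\|X_c\|\le\|V_c\|$. One of these components therefore has

$$\omega\equiv\|w_l\|\|h_l\|\le\|V_c\|/\sqrt2<\sigma_1(V_b)\quad\forall b,$$

where we used $(\Lambda+c)/(\Lambda+b)\le1.2$. Suppose block $b$ is empty, and let $p,q\ge0$ be leading unit singular vectors of $V_b$. Add $s\|w_l\|p$ to $w_l^b$ and $s\|h_l\|q$ to $h_l^b$. The objective changes by

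$$s^2\omega\big(\omega-\sigma_1(V_b)\big)+\tfrac12s^4\omega^2,$$

which is negative for small $s>0$, a contradiction.

So the $r$ components occupy all $r-1$ blocks, and one block has exactly two. Varying only those two, within their block, proves the theorem. □

**Theorem 8** *For the Euclidean distance and any fixed $r\ge2$, no polynomial-time algorithm locates a local minimizer for every $V$ unless P = NP.*

**Proof.** Theorem 6 covers $r=2$. For $r\ge3$, every other entry of $\hat V$ is $O(t^{11})$ times $\hat V_{**}$, so Theorem 7 applies to $\hat V$. The resulting $V'$ has polynomially bounded entries. Scale it as in the proof of Theorem 6, and apply the stable set test to every diagonal block of every listed matrix. □

## 6 Discussion and Conclusions

The results apply to multiplicative updates, to the modifications of Lin (2007), and to any other method run in polynomial time, including runs from polynomially many starting points. They have two main consequences.

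1. Unless P = NP, a guarantee of stationarity cannot be strengthened to a polynomial-time guarantee of approaching a local minimum. This is so already for $r=2$, under both standard losses.
2. Unless NP = RP, the absence of spurious local minima does not make NMF tractable. In unconstrained problems such as matrix completion (Ge et al., 2016), efficient algorithms leave a saddle along an eigenvector of the Hessian. When our graph has a stable set of size $k$, the point $X^0$ also has a feasible direction of negative curvature, but the bound constraints make such a direction hard to find.

These are worst-case results. The instances are degenerate by design, and the polynomial bounding their entries has a large degree. We make no claim about random or perturbed data, or about constant accuracy relative to $\|V\|$. For the divergence we have treated only $r=2$. The argument of Section 5 is specific to the Euclidean distance, and we leave larger $r$ for the divergence open.

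## A A Technical Lemma

**Lemma 1** *Let $x\ge0$, $\sigma\equiv\mathbf e^Tx>0$, and $\theta\ge0$. Assume*

$$|(Qx)_j+\theta|\le\frac\sigma{4N^2}\quad\text{whenever }x_j>0.$$

*Let $S$ consist of the vertices in the support of $x$ that have no neighbor in that support. Then $S$ is stable, $|S|\ge k$, and $\theta>0$. Moreover, $x_j-x_i\ge\sigma/(2N)$ for all $j\in S$ and $i\notin S$.*

**Proof.** The set $S$ is stable by definition. Put

$$h\equiv\frac\sigma{k-1/2}-\theta+\frac\sigma{4N^2}.$$

On the support of $x$, the assumption says

$$h-\frac\sigma{2N^2}\le x_j+4N(Ax)_j\le h.$$

In particular $h\ge\max_jx_j\ge\sigma/N$. For $j\in S$ we get

$$\frac{3h}4\le h-\frac\sigma{2N^2}\le x_j\le h.$$

A vertex $i\notin S$ either has $x_i=0$ or has a neighbor in the support. In both cases $x_i\le h/(4N)\le h/8$. This proves the stated gap.

If $|S|\le k-1$, then

$$\sigma\le\Big(k-\frac34\Big)h\le\sigma\Big(1-\frac1{4k-2}+\frac k{4N^2}\Big)<\sigma,$$

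a contradiction. Finally, if $\theta=0$, summing over $k$ elements of $S$ gives

$$\sigma\ge k\Big(h-\frac\sigma{2N^2}\Big)=\sigma\Big(1+\frac1{2k-1}-\frac k{4N^2}\Big)>\sigma,$$

again a contradiction. □
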